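\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\mass}{\mathfrak{m}}
\newcommand{\se}{\mathrm{se}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{When Is Privacy Free for Subgroup Relative Risks and Odds Ratios? A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When Is Privacy Free for Subgroup Ratios?}
\institute{}
\maketitle

\begin{abstract}
For a single $2\times2$ table with large counts, differential privacy barely widens the confidence intervals for the relative risk and the odds ratio. Studies, however, report such tables for many overlapping subgroups. We characterize the families of subgroups for which large counts still suffice, whatever the size of the study and the number of tables. There are exactly two obstructions, which we call meshes and trees. If a family omits some mesh and some tree, one release of Laplace-perturbed counts makes the noise in every large subgroup polynomially smaller than its sampling error. Otherwise, there are studies with arbitrarily large counts in which no private method attains the non-private width, and the best worst-case variance of unbiased counts is exactly that of randomized response. When trees are the only obstruction, as for discs and for linear risk scores in two or three covariates, the sharp condition is that the counts grow faster than the logarithm of the study size. We also give a criterion for individual studies, which shows that correlated Gaussian noise attains the non-private width whenever any private method does.
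\end{abstract}

\section{Introduction}

A clinical or epidemiological study is rarely summarized by one table. Its readers want the \emph{relative risk} (RR) or \emph{odds ratio} (OR) among older patients, near a given location, or above a threshold of a risk score. These subgroups overlap, and many contain a tiny fraction of the participants. Under differential privacy (DP), all of their tables must come from one privacy budget.

Shoham and Ligett~\cite{SL26} analyzed a single table with public group sizes and private outcomes. They derived confidence intervals (CIs) from noisy counts and arrived at a useful rule: privacy costs little once the cell counts are large. For which families of subgroups does this rule survive? Dividing the budget among the tables fails, because there may be many more tables than participants. Perturbing each participant's outcome serves all tables at once, but widens every interval by a constant factor, however large its counts.

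We answer this question for every family of subgroups. The rule holds if and only if the family avoids two combinatorial patterns (Theorem~\ref{thm:ci}). Behind this is a dichotomy for noisy counts (Theorem~\ref{thm:counts}). In subgroups with at least $m$ members, the optimal noise variance per member is either $O(m^{-c})$ or exactly that of randomized response. No family has an intermediate rate, such as $1/\log m$, or an intermediate constant. We also find the sharp replacement for the rule when only the milder pattern is present, and give a criterion that applies to a particular study (Theorem~\ref{thm:gauss}). Section~\ref{sec:examples} classifies several common families.

\textbf{Related work.} Privacy noise has been compared with sampling error since the reconstruction attack of Dinur and Nissim~\cite{DN03}. Muthukrishnan and Nikolov~\cite{MN12} showed that range queries with a polynomial shatter function admit average error $o(\sqrt n)$ on $n$ records. This is the relevant scale for subgroups of size comparable to $n$. For arbitrary queries, Fitzsimons~\cite{Fit26} obtains error $\sqrt n$ times logarithmic factors under pure DP. The relative-error guarantee of Ghazi et al.~\cite{PREM} gives error $\sqrt m$ times logarithmic factors for counts of order $m$, which does not fall below the sampling error.

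For a given workload, discrepancy describes the optimal error up to logarithmic factors~\cite{NTZ13}, and Ezra~\cite{Ezra16} bounds the discrepancy of geometric ranges in terms of their sizes. The logarithmic losses in these results hide the distinctions studied here. Theorem~\ref{thm:gauss} concerns the matrix mechanism~\cite{LHRMM10}, whose optimality is known for large datasets~\cite{ENU20} and among unbiased mechanisms~\cite{NT24}. Our proof is close in spirit to~\cite{NT24}, but uses a posterior covariance and applies to arbitrary CIs.

The closest combinatorial results concern bipartite graphs without four-cycles, of which our meshes are a fractional version. Balla, Hambardzumyan and Tomon~\cite{BHT25} determined the order of the factorization norm of such graphs. Hunter et al.~\cite{HMST25} showed that a graph with no induced four-cycle-free subgraph of large average degree has a small dense subgraph. Lemma~\ref{lem:home} is a weighted statement of that kind. The main new step is Lemma~\ref{lem:cover}, which turns such a constant-fraction gain into a power saving. We also use min-wise hashing~\cite{Bro97} and Haussler's covering bound~\cite{Hau95}. Root-to-leaf paths are a known source of hard examples in discrepancy theory; see~\cite{Kun23}.

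\section{Preliminaries}

\subsection{Relative Risk and Odds Ratio in Subgroups}

Participant $i\in\{1,\dots,n\}$ has a public covariate $z_i\in\mathcal Z$, a public arm ($x$ or $y$), and a private outcome $o_i\in\{0,1\}$. The covariates form the \emph{design}. Outcomes are independent. A \emph{family of subgroups} is any collection $\F$ of subsets of $\mathcal Z$. A \emph{study} is a design, an assignment of arms, and a finite list of subgroups from $\F$.

Each subgroup has arm sizes $n_x,n_y$ and event counts $X,Y$. As in~\cite{SL26}, its table is analyzed under the model $X\sim\mathrm{Bin}(n_x,p_x)$, $Y\sim\mathrm{Bin}(n_y,p_y)$. Risks outside that subgroup are arbitrary. The target $\theta$ is either the log RR or the log OR, and all results hold for both choices. The non-private standard errors are given by
\[
\se_{RR}^2=\frac{1-p_x}{n_xp_x}+\frac{1-p_y}{n_yp_y},\qquad
\se_{OR}^2=\frac1{n_xp_x(1-p_x)}+\frac1{n_yp_y(1-p_y)}.
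\]
Fix $\alpha\in(0,1)$, and let $z_*$ be the $1-\alpha/2$ standard normal quantile.

\subsection{Differential privacy}

A mechanism $\M$ is $(\varepsilon,\delta)$-DP if $\prob(\M(o)\in E)\le e^\varepsilon\prob(\M(o')\in E)+\delta$ for every event $E$ and all $o,o'$ that differ in one outcome. This is the adjacency used in~\cite{SL26}. We use the Laplace and Gaussian mechanisms, composition and post-processing~\cite{DR14}. Throughout, $\varepsilon>0$ and $\delta\in[0,1)$ are fixed, and
\[
v\coloneqq\frac{1-\delta}{\cosh^2(\varepsilon/2)},\qquad
\sigma_{\rm loc}^2\coloneqq\frac{v}{4(1-v)},\qquad \xi_i\coloneqq2o_i-1.
\]

In \emph{randomized response}~\cite{War65,KOV15}, participant $i$ reports $\xi_i$ with probability $\delta$. Otherwise the report is $\pm\tanh(\varepsilon/2)$, with the correct sign with probability $e^\varepsilon/(1+e^\varepsilon)$. This is $(\varepsilon,\delta)$-DP and needs no trusted curator. The report has mean $(1-v)\xi_i$ and second moment $1-v$. It therefore yields an unbiased estimate of $o_i$ with variance $\sigma_{\rm loc}^2$.

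\section{Theoretical results}

\subsection{Setting}

The \emph{traces} of $\F$ on a finite set $Z\subseteq\mathcal Z$ are the sets $S\cap Z$ with $S\in\F$. Its traces on a design are the sets $\{i:z_i\in S\}$. Given weights on a list of traces, the \emph{degree} $d(i)$ is the total weight of those containing $i$, and $d(i,j)$ is the total weight of those containing both $i$ and $j$.

\begin{definition}[Meshes and trees]
A \emph{mesh of order} $s\ge2$ is a probability distribution on $s$-element traces on some finite $Z$ such that
\[
d(i,j)\le s^{-2}\min\{d(i),d(j)\}\qquad\text{for all }i\ne j.
\]
A \emph{tree of depth} $h$ is a set $Z$, labeled by the nodes of the complete binary tree with $h$ levels, on which every root-to-leaf path is a trace. The family $\F$ is \emph{wild} if it has meshes of every order or trees of every depth. Otherwise it is \emph{tame}.
\end{definition}

In a mesh, a random subgroup containing a given person is unlikely to contain any other given person. Replacing $\min$ by $\max$ defines a \emph{weak mesh}. The following lemma, proved in the Appendix, lets us treat the two patterns together.

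\begin{lemma}\label{lem:weak}
A family is wild if and only if it has weak meshes of every order.
\end{lemma}

Our lower bounds use privacy only through the next lemma. Here $e_i$ is the $i$th coordinate vector.

\begin{lemma}[Residual uncertainty]\label{lem:resid}
Let the outcomes be independent fair bits, let $\M$ be $(\varepsilon,\delta)$-DP, and put $R=\E\Cov(\xi\mid\M)$. Then $v\,e_ie_i^\top\preceq R\preceq I$ for every $i$.
\end{lemma}

\begin{proof}
The upper bound is the law of total covariance. For the lower bound, fix the other outcomes $\xi_{-i}$, and let $f,g$ be the densities of the output for $\xi_i=\pm1$. Put $a=|f-g|/(f+g)$ and $b=\tanh(\varepsilon/2)$. Privacy gives
\[
\int(a-b)_+(f+g)=(1-b)\int\big[(f-e^\varepsilon g)_++(g-e^\varepsilon f)_+\big]\le2\delta(1-b).
\]
Since $a^2\le b^2+(1+b)(a-b)_+$, the expected posterior variance of $\xi_i$ is
$1-\frac12\int a^2(f+g)\ge(1-\delta)(1-b^2)=v$.
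Hence $u^\top Ru\ge\E\Var(u^\top\xi\mid\M,\xi_{-i})\ge vu_i^2$ for every $u$. \qed
\end{proof}

\subsection{Noisy Counts and Confidence Intervals}

For a trace $A$, let $\widetilde N_A$ denote a released estimate of $\sum_{i\in A}o_i$. Define
\[
V_\F(m,n)\coloneqq\sup_{\text{designs}}\ \inf_{\M}\ \max_{o}\ \max_{|A|\ge m}\ \frac{\Var(\widetilde N_A\mid o)}{|A|}.
\]
The supremum is over designs with at most $n$ participants. The infimum is over $(\varepsilon,\delta)$-DP mechanisms that release unbiased estimates for all traces of size at least $m$ together. An empty maximum is zero.

\begin{theorem}[Dichotomy]\label{thm:counts}
Let $m\ge1$ and $n\ge2$. The constants $C,c>0$ below depend only on $\F$.
\begin{enumerate}
\item[(a)] If $\F$ is tame, then $V_\F(m,n)\le C\varepsilon^{-2}m^{-c}$.
\item[(b)] If $\F$ has no mesh of some order, then $V_\F(m,n)\le C\varepsilon^{-2}\big(\frac{\log n}{m}\big)^{c}$.
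\item[(c)] If $\F$ is wild, then $\sup_nV_\F(m,n)=\sigma_{\rm loc}^2$ for every $m$.
\end{enumerate}
The bounds in (a) and (b) are attained by $(\varepsilon,0)$-DP mechanisms that add and subtract Laplace-perturbed counts.
\end{theorem}

For CIs we need no assumption of unbiasedness. In a \emph{sequence of studies}, $m$ denotes the smallest arm size among the listed subgroups. We always assume that $m\to\infty$ and that the ratios $n_x/n_y$ stay bounded away from $0$ and $\infty$.

\begin{definition}
Privacy is \emph{free} along a sequence of studies if each study has one $(\varepsilon,\delta)$-DP release, giving an interval for every listed subgroup, with the following property. For every choice of one listed subgroup per study, and all risks $p_x,p_y$ with limits in $(0,1)$, the chosen intervals $\mathcal C$ satisfy
\[
\liminf\prob(\theta\in\mathcal C)\ge1-\alpha,\qquad
\frac{\mathrm{width}(\mathcal C)}{2z_*\se}\xrightarrow{p}1.
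\]
\end{definition}

\begin{theorem}[When large counts suffice]\label{thm:ci}
\begin{enumerate}
\item[(a)] Privacy is free along every sequence of studies if and only if $\F$ is tame.
\item[(b)] Suppose that $\F$ is wild but has no mesh of some order. Then privacy is free along every sequence with $m/\log n\to\infty$. For every constant $L$, it fails to be free along some sequence with $m\ge L\log n$.
\item[(c)] If $\F$ is wild, there is a sequence of studies such that, for any private releases, one can choose a listed subgroup in each study with the following property. Any estimator $\widetilde\theta$ computed from the release that satisfies $(\widetilde\theta-\theta)/\se\xrightarrow{d}\mathcal N(0,\rho^2)$ whenever $p_x,p_y\to1/2$ has $\rho\ge(1-v)^{-1/2}$.
\end{enumerate}
The positive statements are attained by the Wald intervals of~\cite{SL26}, applied to the counts of Theorem~\ref{thm:counts}.
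\end{theorem}

Randomized response attains the factor in (c). For $\delta=0$ it equals $\coth(\varepsilon/2)$, which is about $4.08$, $2.16$ and $1.31$ at $\varepsilon=0.5$, $1$ and $2$.

The proofs are in the Appendix. The construction for Theorem~\ref{thm:counts} has three steps. First, the absence of the patterns gives a partition of the participants into small blocks such that, on average, a constant fraction of each subgroup lies in one ``home'' block. Second, we repeat this on the remainder. The remainder of a subgroup need not be a trace, so the hypothesis does not apply to it directly. We restore the hypothesis by splitting the blocks at random and restricting each subgroup to the side that does not contain its home block. After $t$ rounds an exponentially small fraction is left, while each person lies in at most $2^t$ blocks. Third, we take $t$ to be a small multiple of the logarithm of the subgroup size and release a few counts per block.

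\subsection{When does privacy affect a particular study?}

A family can be wild while a particular study is harmless. For a study, let $A$ range over the two arms of every listed subgroup, and define
\[
\Gamma\coloneqq\inf\Big\{\max_A\frac{\mathbf 1_A^\top\Sigma\,\mathbf 1_A}{|A|}\ :\ \Sigma\succeq e_ie_i^\top\text{ for all }i\Big\}.
\]
This is the squared $\gamma_2$ factorization norm of the matrix with rows $\mathbf 1_A/\sqrt{|A|}$. It is the value of a semidefinite program that involves only public information.

\begin{theorem}[Gaussian noise suffices]\label{thm:gauss}
If privacy is free along a sequence of studies, then $\Gamma\to0$. Conversely, if $\Gamma\to0$ and $\delta>0$, then correlated Gaussian noise and the intervals of~\cite{SL26} make privacy free.
\end{theorem}

In particular, for $\delta>0$, whether privacy is free does not depend on $\varepsilon$, $\delta$, $\alpha$, or the choice between RR and OR.

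\section{Examples}\label{sec:examples}

Table~\ref{tab:examples} summarizes the first three examples.

\begin{table}[h]
\centering
\small
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lll}
\toprule
Subgroups & Obstruction & Privacy is free\\
\midrule
Intervals, nested regions & none & whenever $m\to\infty$\\
Quadrants, discs, halfspaces in $\R^2$, $\R^3$ & trees only & if $m/\log n\to\infty$ (sharp)\\
Bands in $\R^2$ & meshes & not always, even at $m\asymp n^{1/5}$\\
\bottomrule
\end{tabular}
\caption{The count needed for privacy to be free, in the worst case over designs.}
\label{tab:examples}
\end{table}

\subsubsection*{One covariate at a time.}
Let each subgroup be a union of at most $r$ intervals, each in one of $k$ ordered covariates. Sort $Z$ by each covariate. A trace of size $s>r$ contains two points that are consecutive in one of these orders. In a weak mesh, summing $d(i,j)\le s^{-2}(d(i)+d(j))$ over consecutive pairs would give $1\le2k/s$. Hence the family is tame. This covers any hierarchy of nested regions, since its traces are intervals in depth-first order.

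\subsubsection*{Two or three covariates together.}
Halfspaces in $\R^3$ have at most $C_0|Z|$ two-element traces on any finite $Z$, for an absolute constant $C_0$~\cite{CS89}. Suppose that they had a mesh of order $s$, and delete the points of degree zero. Since $\sum_{j\ne i}d(i,j)=(s-1)d(i)$, each point shares a trace with at least $s^2(s-1)$ others. Keep each point with probability $1/s$. Each such pair becomes a two-element trace with probability at least $1/(es^2)$. Thus $(s-1)/(2e)\le C_0/s$, which fails for large $s$.

The same conclusion holds for halfplanes and, by lifting, for discs. It also holds for quadrants. Indeed, for integer ranks, $i\le a$ and $j\le b$ hold together exactly when $3^{i-a}+3^{j-b}\le2$, which is linear in $(3^i,3^j)$.

All these families have trees of every depth. Give each node its positions in the left-first and right-first preorder traversals. A node lies on the path to a leaf exactly when both of its coordinates are at most those of the leaf. The paths are therefore traces of quadrants and, after the rescaling above, of halfplanes and large discs. So Theorem~\ref{thm:ci}(b) applies.

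\subsubsection*{Bands of a risk score.}
Bands in the plane can isolate the points of $Z$ on any line. Take $Z=\{1,\dots,s\}\times\{1,\dots,6s^4\}$, and the $9s^7$ lines with slope in $\{1,\dots,3s^3\}$ and intercept in $\{1,\dots,3s^4\}$. Each contains $s$ points. Whenever a point lies on fewer than $s^2$ remaining lines, delete those lines. Fewer than $6s^7$ lines are deleted, and the uniform distribution on the rest is a mesh. The studies in Theorem~\ref{thm:ci}(c) can thus be taken to have $n=O(m^5)$.

\subsubsection*{The exponent must depend on the family.}
Let $\mathcal Z$ be the disjoint union of the spaces $\mathbb F_q^k$ over all primes $q$. Let the subgroups be the sets $\{f\ne0\}$, with $f$ an affine function on one of these spaces. A weak mesh may be conditioned to lie in one space. There it covers at most $(k+1)s$ points, because its functions are spanned by at most $k+1$ of them. Summing over pairs gives $s(s-1)\le2(k+1)$, so the family is tame.

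Now take the design $\mathbb F_q^k$, with $n=q^k$. For uniform $f$, the events $f(z)\ne0$ are pairwise independent. Hence the mean of $\mathbf 1_A^\top R\,\mathbf 1_A$ is at least $\operatorname{tr}(R)/(2q)\ge vn/(2q)$. Every nonempty $A$ has at least $n/2$ points, and any estimate of its count has mean squared error at least $\mathbf 1_A^\top R\,\mathbf 1_A/4$ under fair outcomes. Thus $V_\F(n/2,n)\ge vn^{-1/k}/8$, and no single $c$ works for all tame families.

\section{Conclusion}

Large counts make privacy free exactly for tame families of subgroups. For every other family, a trusted curator cannot improve on randomized response for unbiased counts in the worst case. When trees are the only obstruction, the failure is confined to subgroups of size $O(\log n)$.

These results concern public covariates, fixed privacy parameters, and risks bounded away from $0$ and $1$. The constants in Theorem~\ref{thm:counts} are poor, so the program defining $\Gamma$ is the appropriate tool for a concrete study. We leave open the corresponding characterization when subgroup membership is also private.

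\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:weak}}

We use the following operation several times. A point is \emph{covered} by a list of sets if it lies in one of them.

\begin{lemma}[Pruning at level $\zeta$]\label{lem:prune}
Let $d(i)\ge0$ be given for $i\in Z$. A weighted list of subsets of $Z$ whose total weight exceeds $\zeta\sum_{i\in Z}d(i)$ has a nonempty sublist in which every covered point has degree $d'(i)\ge\zeta d(i)$.
\end{lemma}

\begin{proof}
While some covered point violates the bound, delete all sets containing it. Each point causes at most one deletion, of weight at most $\zeta d(i)$. \qed
\end{proof}

Every mesh is a weak mesh. In a deep tree, keep $s$ levels spaced $\lceil2\log_2s\rceil$ apart and choose a uniform path. This is also a weak mesh of order $s$. So a wild family has weak meshes of every order.

Conversely, suppose that $\F$ has weak meshes of every order but no mesh of order $s$. We find a tree of any depth $h>s$. By Ramsey's theorem, choose $r$ such that every graph on $r$ vertices has an independent set of size $s$ or a clique of size $h$.

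Take a weak mesh of order $L>r$, with degrees $d$, and sort its points by decreasing degree. Independently give each point each of the colors $1,\dots,r$ with probability $1/L$, and no color otherwise. Call a set of the weak mesh \emph{good} if it has exactly one point of each color and these appear in the order of their colors. This has probability
\[
\binom Lr L^{-r}(1-r/L)^{L-r}\ge(er)^{-r}.
\]
The total degree $\Delta$ of the colored points has mean $r$. Hence we can fix a coloring in which the good sets have weight greater than $\beta\Delta$, where $\beta=(er)^{-r}/(2r)$.

Put $\zeta=\beta2^{-r}$ and $\eta=\zeta/s^2$. If $i$ has an earlier color than $j$, call them \emph{linked} when the good sets containing both have weight greater than $\eta d(j)$. Every good set contains $s$ pairwise unlinked colored points or $h$ pairwise linked ones. So one set of colors, of size $s$ or $h$, works for good sets of total weight greater than $\zeta\Delta$. Keep only those sets, and only the points with those colors.

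If there are $s$ colors, prune at level $\zeta$. Any two points of a remaining set then satisfy
\[
d'(i,j)\le\eta\min\{d(i),d(j)\}\le s^{-2}\min\{d'(i),d'(j)\}.
\]
After normalization this is a mesh of order $s$, a contradiction.

So there are $h$ colors. A point is linked to at most $1/\eta$ points of the preceding retained color, because a good set has just one point of that color. Let it choose one of them, if there are any, as its parent, uniformly and independently. Each kept set follows the parent choices with probability at least $\eta^h$. Fix choices for which such sets have weight greater than $\zeta\eta^h\Delta$, and prune them at level $\zeta\eta^h$.

The remaining sets are root-to-leaf paths in a forest with $h$ levels. A covered node $i$ has remaining degree at least $\zeta\eta^hd(i)$. The paths through any one child $j$ have weight at most $d(i,j)\le L^{-2}d(i)$. Since $\zeta$ and $\eta$ do not depend on $L$, for large $L$ every covered node above the last level has at least two covered children. The forest then contains a tree of depth $h$. \qed

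\section{Proof of Theorem~\ref{thm:counts}}

We prove (a) and (b) together. In case (a), Lemma~\ref{lem:weak} gives an $s$ such that $\F$ has no weak mesh of order $s$. In case (b), fix $s$ such that it has no mesh of order $s$. The same holds for traces on any design, since two covered participants with equal covariates violate both definitions. The VC dimension of $\F$ is less than $d_0\coloneqq s^3$, because the uniform distribution on $s$-subsets of an $s^3$-set is a mesh.

A \emph{system} is a set $P$ of participants with a finite list of traces $A$ on $P$, carrying positive weights $w_A$. Repetitions are allowed. Its weight and \emph{mass} are
\[
W=\sum_Aw_A,\qquad \mass=\sum_Aw_A|A|=\sum_{i\in P}d(i).
\]
Passing to a sublist, or restricting to a subset of $P$, gives another system. A system has \emph{caps} $(M,D)$ if all its sizes are at most $M$ and all its degrees are at most $D$. Put $K=2^{20}$. A set is \emph{large} if $|A|>M/K$, and a participant is \emph{busy} if $d(i)>D/K$. Let $P'$ be the set of busy participants.

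\emph{In case (a) no degree cap is used.} There, every participant counts as busy, the ratio $D/\nu$ below is read as $1$, and the terms $\nu|P|$ and $D|P|$ are read as $0$.

\subsection{Home blocks}

\begin{lemma}\label{lem:home}
There is $\kappa=\kappa(s)\in(0,1)$ with the following property. Suppose that $M\ge4Ks$ and $\sum_{A\text{ large}}w_A|A\cap P'|\ge\mass/2>0$. Then $P$ has a partition into blocks of size at most $M$, and each $A$ has a home block $B_A$ in it, such that $\sum_Aw_A|A\cap B_A|\ge\kappa\mass$.
\end{lemma}

\begin{proof}
Put $\zeta=(4Ks)^{-s}/48$ and $\eta=\zeta/(Ks^2)$. Call an ordered pair $i\ne j$ \emph{heavy} if $d(i,j)>\eta\max\{d(i),d(j)\}$. Let $H$ be the sum of $d(i,j)$ over heavy pairs. We first show that $H>\zeta M\mass$.

The large sets have weight at most $K\mass/M$. Those among them with $|A\cap P'|<M/(4K)$ therefore carry mass at most $\mass/4$ on $P'$. So the sets with $|A\cap P'|\ge M/(4K)$ have weight at least $\mass/(4M)$.

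Form $Z$ by keeping each point of $P'$ independently with probability $1/M$. A set with $a=|A\cap P'|\ge M/(4K)$ meets $Z$ in exactly $s$ points with probability
\[
\binom as M^{-s}(1-1/M)^{a-s}\ge(4Ks)^{-s}/4.
\]
Thus the sets meeting $Z$ in exactly $s$ points have expected weight at least $3\zeta\mass/M$. The sets containing a heavy pair within $Z$ have expected weight at most $H/M^2$. Also $\E\sum_{i\in Z}d(i)\le\mass/M$.

Suppose that $H\le\zeta M\mass$. Then, for some $Z$, the $s$-element sets $A\cap Z$ without a heavy pair have weight greater than $\zeta\sum_{i\in Z}d(i)$. Prune them at level $\zeta$. Two points of a remaining set satisfy
\[
d'(i,j)\le\eta\max\{d(i),d(j)\}\le s^{-2}\max\{d'(i),d'(j)\}.
\]
This gives a weak mesh, which is impossible in case (a). In case (b), the degrees of busy participants differ by a factor of at most $K$, so
\[
d'(i,j)\le\eta K\min\{d(i),d(j)\}\le s^{-2}\min\{d'(i),d'(j)\}.
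\]
This gives a mesh, which is again impossible. Hence $H>\zeta M\mass$.

Now draw sets independently from the list, with probabilities $w_A/W$. Group the participants by the first draw that contains them, leaving uncovered participants as singletons. Every block has size at most $M$. A heavy pair falls in one block with probability
\[
\frac{d(i,j)}{d(i)+d(j)-d(i,j)}\ge\frac\eta2.
\]
Since $\sum_B|A\cap B|^2\le M\max_B|A\cap B|$, we obtain
\[
\E\sum_Aw_A\max_B|A\cap B|\ge\frac{\eta H}{2M}\ge\frac{\eta\zeta}2\,\mass.
\]
Take $\kappa=\eta\zeta/2$. \qed
\end{proof}

\subsection{Iteration}

A \emph{$t$-cover} of a system is a list of blocks $B\subseteq P$ of size at most $M$, together with a sublist $\mathcal B(A)$ for each $A$, such that:
\begin{itemize}
\item each participant lies in at most $2^t$ blocks;
\item each $\mathcal B(A)$ consists of at most $2^t$ pairwise disjoint blocks.
\end{itemize}
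Its \emph{loss} is $\sum_Aw_A|A\setminus\bigcup\mathcal B(A)|$.

Put $\lambda=(3+K^{-\gamma})/4$, where $\gamma>0$ is so small that
\begin{equation}\label{eq:lambda}
2\lambda-1\ge1-\kappa,\qquad 16^\gamma\lambda<1.
\end{equation}
This is possible because $\lambda=1$ at $\gamma=0$, and the derivative of $\log(16^\gamma\lambda)$ there is $4\log2-5\log2<0$.

\begin{lemma}\label{lem:cover}
Let $\mu\ge4Ks$ and $\nu>0$. For every integer $t\ge0$, every system with caps $(M,D)$ has a $t$-cover with loss at most
\[
\lambda^tQ\,\mass+2^t(\mu W+\nu|P|),\qquad Q\coloneqq\Big(\frac M\mu\cdot\frac D\nu\Big)^\gamma.
\]
\end{lemma}

\begin{proof}
We use induction on $t$. The empty cover has loss $\mass$. It suffices if $\mass=0$, if $M\le\mu$, or, in case (b), if $D\le\nu$. Otherwise $Q\ge1$, so it also suffices for $t=0$. For $t\ge1$ there are three possibilities.

\emph{The sets that are not large carry at least a quarter of the mass.} Split the list into those sets, with caps $(M/K,D)$, and the large sets, with caps $(M,D)$. Combine their $(t-1)$-covers. Their masses satisfy $K^{-\gamma}\mass_1+\mass_2\le\lambda\mass$, so the loss is at most $\lambda^tQ\mass+2^{t-1}(\mu W+2\nu|P|)$.

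\emph{The participants who are not busy carry at least a quarter of the mass.} This occurs only in case (b). Restrict the system to $P\setminus P'$, with caps $(M,D/K)$, and to $P'$, with caps $(M,D)$. Combine their $(t-1)$-covers. The loss is at most $\lambda^tQ\mass+2^{t-1}(2\mu W+\nu|P|)$.

\emph{Neither holds.} Then Lemma~\ref{lem:home} applies, and the mass outside the home blocks is $\mass'\le(1-\kappa)\mass$. Label the blocks of the partition by independent uniform strings of $t$ bits. For $1\le r\le t$ and $u\in\{0,1\}^r$, define a system of \emph{depth} $r$ as follows. Its ground set $P_u$ is the union of the blocks whose label begins with $u$. Its list consists of the traces $A\cap P_u$, for those $A$ whose home label agrees with $u$ in the first $r-1$ bits and differs from it in bit $r$. These systems have caps $(M,D)$.

Each participant, and each $A$, occurs in exactly one system at each depth. For a given $A$, the ground sets of its $t$ systems are disjoint from one another and from $B_A$. Take a $(t-r)$-cover of every system of depth $r$, and add the blocks of the partition, placing $B_A$ in $\mathcal B(A)$. Since $1+\sum_{r=1}^t2^{t-r}=2^t$, the result is a $t$-cover.

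A point of $A\setminus B_A$ lies in the depth-$r$ system of $A$ with probability $2^{-r}$, and in none of its systems with probability $2^{-t}$. So the expected loss is at most
\[
Q\mass'\Big(\sum_{r=1}^t\lambda^{t-r}2^{-r}+2^{-t}\Big)+\sum_{r=1}^t2^{t-r}(\mu W+\nu|P|).
\]
The first bracket is at most $\sum_{r\ge1}\lambda^{t-r}2^{-r}=\lambda^t/(2\lambda-1)$. By~\eqref{eq:lambda}, some labeling gives the required bound. \qed
\end{proof}

\subsection{The mechanism}

We spend $\varepsilon/2$ on releasing every individual outcome with independent $\mathrm{Lap}(2/\varepsilon)$ noise. These measurements will supply small corrections.

\emph{One scale.} Consider a system with caps $(M,D)$, where $M=2^\ell$ and $\ell\ge1$. We claim that an additional budget of $\varepsilon/(2\ell(\ell+1))$, spent only on participants in $P$, gives unbiased estimates with
\begin{equation}\label{eq:scale}
\sum_Aw_A\Var(\widetilde N_A\mid o)\le C_1\varepsilon^{-2}M^{-c_1}(MW+D|P|),
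\end{equation}
where $C_1$ and $c_1\in(0,1)$ depend only on $s$. For bounded $M$, the individual measurements suffice. For large $M$, put
\[
t=\lfloor\ell/(8d_0+6)\rfloor,\qquad \mu=4^{-t}M\ge4Ks,\qquad \nu=4^{-t}D.
\]
Lemma~\ref{lem:cover} gives a $t$-cover with loss at most $(16^\gamma\lambda)^t\mass+2^{-t}(MW+D|P|)$.

Haussler's theorem~\cite{Hau95} states that a family of subsets of $B$ with VC dimension at most $d_0$ has, for $0<a\le1$, a subfamily of size at most $e(d_0+1)(2e/a)^{d_0}$ that approximates every member to within symmetric difference $a|B|$. Apply it to the traces on each block with $a=4^{-t}$. This gives at most $N=O(4^{td_0})$ representatives per block. A participant lies in at most $2^tN$ representatives in total. We can therefore release all their counts, within the stated budget, with independent Laplace noise of scale $b=2\ell(\ell+1)2^tN/\varepsilon$.

To estimate the count of $A$, add the noisy counts of the representatives of $A\cap B$ over $B\in\mathcal B(A)$. These representatives are disjoint. Then add or subtract individual measurements to correct the difference between their union and $A$. At most $|A\setminus\bigcup\mathcal B(A)|+2^{-t}M$ corrections are needed, each of variance $8/\varepsilon^2$. The representatives contribute variance at most
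\[
2^{t+1}b^2=O\big(\varepsilon^{-2}\ell^42^{(4d_0+3)t}\big)=O\big(\varepsilon^{-2}\ell^4\sqrt M\big).
\]
Together with $\mass\le MW$ and~\eqref{eq:lambda}, this proves~\eqref{eq:scale}.

\emph{All scales.} Fix a design, and let $k\ge1$ be the number of distinct traces of size at least $m$. By Sauer's lemma, $k\le(n+1)^{d_0}$. Given a probability vector $(q_A)$ on these traces, use the weights $w_A=(q_A+1/k)/|A|$. The total mass is $2$, the total weight is at most $2/m$, and all positive degrees lie in $[1/(kn),2]$.

In case (a), put all participants in one class, and set $J=1$. In case (b), divide the covered participants into $J=O(\log n)$ classes, each with degrees in a range $(D/2,D]$. If $m<J$, the individual measurements already prove the theorem. So assume $M_0\coloneqq\sqrt{m/J}\ge1$.

Within a class $P$ of mass $\mass_P$, group the nonempty pieces $A\cap P$ by size into ranges $(M/2,M]$, with $M$ a power of two. Apply~\eqref{eq:scale} to each group with $M>M_0$. For such a group, $MW\le2\mass_P$ and $D|P|\le2\mass_P$. Summing over $M$ and $P$ gives weighted variance $O(\varepsilon^{-2}M_0^{-c_1})$. Estimate the other pieces from the individual measurements. Their total mass is at most $2JM_0/m=2/M_0$.

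The pieces of one trace use disjoint sets of noise variables, so their variances add. Hence
\[
\sum_Aq_A\frac{\Var(\widetilde N_A\mid o)}{|A|}\le C_2\varepsilon^{-2}(J/m)^{c_1/2}.
\]
Each participant belongs to at most one class, so the privacy cost is at most $\varepsilon/2+\sum_{\ell\ge1}\varepsilon/(2\ell(\ell+1))=\varepsilon$.

For the given design, only finitely many mechanisms arise in this way, and their variances do not depend on $o$. By the minimax theorem, a mixture of them satisfies the same bound for each $A$ separately. The mixture is chosen independently of the outcomes, so it is unbiased and $(\varepsilon,0)$-DP. This proves (a) and (b).

\subsection{The lower bound}

Take a weak mesh of order $s$, with one participant at each point and fair outcomes. Let $R$ be as in Lemma~\ref{lem:resid}. For any signs $\sigma_i$, put $T_A=\sum_{i\in A}\sigma_i\xi_i$. We claim that
\begin{equation}\label{eq:lower}
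\sum_Aw_A\,\E\Var(T_A\mid\M)\ge vs-2\sqrt s.
\end{equation}
The left side equals $\sum_id(i)R_{ii}+\sum_{i\ne j}d(i,j)\sigma_i\sigma_jR_{ij}$. The first sum is at least $vs$. In the second, charge each pair to a point of larger degree. For every $i$,
\[
\sum_{j\ne i:\ d(j)\le d(i)}d(i,j)^2\le s^{-2}d(i)\cdot(s-1)d(i)\le d(i)^2/s.
\]
The rows of $R$ have Euclidean norm at most one. By Cauchy--Schwarz, the second sum has absolute value at most $2\sum_id(i)/\sqrt s=2\sqrt s$. This proves~\eqref{eq:lower}.

Take all signs positive. Some $A$ then has $\E\big(\E[T_A\mid\M]\big)^2\le(1-v)s+2\sqrt s$. If $\widetilde T=2\widetilde N_A-s$ is unbiased for $T_A$ and has finite variance, then
\[
s^2=\big(\E[\widetilde T\,\E(T_A\mid\M)]\big)^2\le\big(s+4\,\E\Var(\widetilde N_A\mid o)\big)\big((1-v)s+2\sqrt s\big).
\]
A wild family allows $s\to\infty$, which gives $\sup_nV_\F(m,n)\ge\frac14(\frac1{1-v}-1)=\sigma_{\rm loc}^2$. Randomized response gives the reverse inequality. This proves (c). \qed

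\section{Proofs of Theorems~\ref{thm:ci} and~\ref{thm:gauss}}

Suppose that the two counts of a table receive centered noise with variances $o(n_x)$ and $o(n_y)$. By Chebyshev's inequality, the noises are $o_p(\sqrt{n_x})$ and $o_p(\sqrt{n_y})$. So the plug-in log RR and log OR move by $o_p(\se)$, and the noise-adjusted standard errors of~\cite{SL26} equal $(1+o_p(1))\se$. Slutsky's theorem then gives the required coverage and width. Thus privacy is free whenever the noise variance per member tends to zero uniformly over the listed subgroups.

For the converse, we show that an interval of non-private width must reveal the non-private statistic. This is a version of H\'ajek's uniqueness theorem~\cite{Haj72}, which we prove by Blyth's method~\cite{Bly51}.

\begin{lemma}\label{lem:interval}
Choose one listed subgroup in each study of a sequence. Put
\[
\omega^2=\tfrac14\big(n_x^{-1}+n_y^{-1}\big),\qquad U=(X/n_x-Y/n_y)/\omega,
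\]
and let $r_*=\limsup\E\Var(U\mid\M)$ under fair outcomes.
\begin{enumerate}
\item[(i)] If the releases make privacy free, then $r_*=0$.
\item[(ii)] If an estimator computed from them has $(\widetilde\theta-\theta)/\se\xrightarrow{d}\mathcal N(0,\rho^2)$ whenever $p_x,p_y\to1/2$, then $\rho^{-2}\le1-r_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $h\in\R$, let $\prob_h$ have risk $1/2$ outside the subgroup, and inside it
\[
p_x=\frac12+\frac h{4\omega n_x},\qquad p_y=\frac12-\frac h{4\omega n_y}.
\]
Let $\se_0$ be the standard error at $h=0$. Taylor expansion gives $\theta/\se_0\to h$ and $\se/\se_0\to1$. Under $\prob_0$, $U$ is asymptotically standard normal and $\log(d\prob_h/d\prob_0)=hU-h^2/2+o_p(1)$.

In case (i), let $G$ be the midpoint of the interval divided by $\se_0$, or zero if there is no midpoint. In case (ii), let $G=\widetilde\theta/\se_0$. Pass to a subsequence that realizes $r_*$ and along which $(U,G)$ converges in law under $\prob_0$ to $(\bar U,\bar G)$ in $\R\times[-\infty,\infty]$. By Le Cam's third lemma~\cite[Thm.~6.6]{vdV98}, the limit law under $\prob_h$ is this law multiplied by $e^{h\bar U-h^2/2}$. So $\bar U\sim\mathcal N(h,1)$, and the conditional law of $\bar G$ given $\bar U$ does not depend on $h$.

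Under $\prob_0$ we have $\E U^4\le3$. Predicting $U$ by a clipped multiple of $G$, passing to the limit, and then removing the clipping gives
\begin{equation}\label{eq:predict}
r_*\le\E_0(\bar U-b\bar G)^2\qquad\text{for all }b,\text{ provided }\E_0\bar G^2<\infty.
\end{equation}

In case (ii), $\bar G\sim\mathcal N(h,\rho^2)$. Differentiating $\E_0[\bar Ge^{h\bar U-h^2/2}]=h$ at zero gives $\E_0\bar G\bar U=1$. Now take $b=\rho^{-2}$ in~\eqref{eq:predict}.

In case (i), the portmanteau theorem gives $\prob_h(|\bar G-h|\le z_*)\ge1-\alpha$ for all $h$. Give $h$ the prior $\mathcal N(0,\tau^2)$. Its posterior is $\mathcal N(a\bar U,a)$, where $a=\tau^2/(1+\tau^2)$. The function $\psi_a(u)=\prob(|\mathcal N(u,a)|\le z_*)$ has a unique maximum at zero, and $\psi_1(0)=1-\alpha$. Averaging the coverage bound over the prior gives
\[
\int\E\big[\psi_a(0)-\psi_a(\bar G-au)\mid\bar U=u\big]\varphi_\tau(u)\,du\le\psi_a(0)-\psi_1(0)=O(\tau^{-2}),
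\]
where $\varphi_\tau$ is the density of $\mathcal N(0,1+\tau^2)$. Multiply by $\tau$ and let $\tau\to\infty$. Fatou's lemma shows that $\psi_1(\bar G-\bar U)=\psi_1(0)$ almost surely. So $\bar G=\bar U$, and~\eqref{eq:predict} gives $r_*=0$. \qed
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:gauss}.}
Suppose that privacy is free. Apply Lemma~\ref{lem:interval}(i) to the worst subgroup in each study. It shows that $\E\Var(U\mid\M)\to0$ uniformly over the listed subgroups.

Let $R_x$ be the expected covariance of the signs $\xi_i$ in arm $x$, given $\M$ and all outcomes of arm $y$. Lemma~\ref{lem:resid}, applied with arm $y$ fixed, gives $R_x\succeq ve_ie_i^\top$ for every $i$ in arm $x$. For the $x$-arm $A$ of a listed subgroup,
\[
\mathbf 1_A^\top R_x\mathbf 1_A\le4n_x^2\omega^2\,\E\Var(U\mid\M)=o(n_x),
\]
because $n_x/n_y$ is bounded. Define $R_y$ in the same way. The block-diagonal matrix $\Sigma=v^{-1}(R_x\oplus R_y)$ shows that $\Gamma\to0$.

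Conversely, let $\Sigma$ be feasible with value at most $2\Gamma$. Choose $\sigma$ such that adding $\mathcal N(0,\sigma^2)$ to one bit is $(\varepsilon,\delta)$-DP, and release $o+\mathcal N(0,\sigma^2\Sigma)$. For each $i$, the noise is the sum of $\mathcal N(0,\sigma^2)e_i$ and an independent Gaussian vector, because $\Sigma\succeq e_ie_i^\top$. So the release is $(\varepsilon,\delta)$-DP. The count of $A$ has noise variance at most $2\sigma^2\Gamma|A|=o(|A|)$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:ci}.}
For the positive statements in (a) and (b), apply Theorem~\ref{thm:counts} separately in each arm. Each outcome enters only one of the two releases, and the noise variance per member tends to zero.

Next let $\F$ be wild, and take a weak mesh of order $s\to\infty$. Under random signs, $\sum_Aw_A(\sum_{i\in A}\sigma_i)^2$ has mean $s$. Fix signs for which it is at most $s$, and use them as the arms. List the sets with $|\sum_{i\in A}\sigma_i|\le s^{3/4}$. The other sets have weight at most $s^{-1/2}$, so they contribute at most $\sqrt s$ to~\eqref{eq:lower}. For any release and all large $s$, some listed set therefore has
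\[
\E\Var(T_A/\sqrt s\mid\M)\ge v-3/\sqrt s.
\]
Both of its arms have size $(1+o(1))s/2$, so $\E(U-T_A/\sqrt s)^2\to0$. Hence $r_*\ge v$. Lemma~\ref{lem:interval}(i) now completes the proof of (a), and Lemma~\ref{lem:interval}(ii) proves (c).

It remains to prove the negative statement in (b). Here $\F$ has trees of every depth $h$. Place $\ell$ participants of each arm at every node, where $\ell\ge\max\{1,L\}$ is fixed, and list all paths. Then $m=\ell h$ and $n<\ell2^{h+1}$, so $m\ge L\log n$ for large $h$.

Let $\Sigma$ be feasible for $\Gamma$, and let $g\sim\mathcal N(0,\Sigma)$. Consider the sum of $g_i$ over the $x$-arm of a uniformly random path. Conditionally on $g$, revealing the path one step at a time gives a martingale with $h-1$ increments. At any node, the increment is plus or minus half the difference between the mean path sums in its two subtrees. This is a linear form in $g$ with a coefficient of absolute value $1/2$. Since $\Sigma\succeq e_ie_i^\top$ for all $i$, its variance is at least $1/4$. Summing over the increments gives
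\[
\Gamma\ge\frac{h-1}{4\ell h},
\]
which does not tend to zero. By Theorem~\ref{thm:gauss}, privacy is not free. \qed

\end{document}
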